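# Reconstructing the Most Likely Infected Set under Group Surveillance

Claude

*Autonomous unpublished manuscript*

## Abstract

Outbreak reconstruction asks who was infected, given a contact network and some test results. The usual method finds a most likely transmission tree and reports its nodes. However, a set can be infected along exponentially many trees, and the nodes of the best tree may form an exponentially unlikely set. We introduce the PoolSetMLE problem: under the Independent Cascade (IC) model, find the most probable infected *set* that agrees with the results of pooled tests. Its objective is #P-hard to evaluate. We prove that on every undirected network, the negative log-likelihood of an infected set is within a factor $4\log(e/p_{\min})$ of a cut function, where $p_{\min}$ is the smallest transmission probability. The order of this factor is optimal. We then reduce PoolSetMLE to the node-weighted Group Steiner Tree problem. The reduction loses a factor $O(\log^2 n)$ for arbitrary probabilities, and $O(\log n)$ when $p_{\min}$ is a constant. This gives a polylogarithmic approximation for individual tests and an $O(k^\epsilon\log^2 n)$-approximation for $k$ positive pools. A converse reduction loses a factor of 2. On directed networks, the problem is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$ even with one positive test.

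## 1 Introduction

Tests reveal only a small part of an outbreak, and the rest must be inferred from a model of transmission. Mishra, Adiga and Vullikanti [1] study this task under group surveillance, where a test shows only whether a pool contains an infected node. Their PoolCascadeMLE problem asks for a maximum likelihood estimate (MLE) of the transmission tree. They approximate its negative log-likelihood within $O(k^\epsilon)$, where $k$ is the number of positive pools.

The tests depend only on the set of infected nodes. So do the two measures by which [1] evaluates a reconstruction, the F1-score and the error in prevalence. It is therefore natural to ask for the most likely set, with the transmission tree summed out. This changes the answer. A dense community may be infected almost surely once the disease enters it, although each particular tree through it is very unlikely. A tree MLE avoids such a community.

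Summing over trees also changes the computational problem. The likelihood of a set is the product of a cut term and a network reliability term, and it no longer splits into node and edge costs. We show that it can nevertheless be optimized almost as well as the likelihood of a tree. We make three contributions.

1. We formulate PoolSetMLE and show that the tree MLE can be very far from solving it (Section 3). The problem is at least as hard to approximate as node-weighted Group Steiner Tree, and it is much harder on directed networks (Section 4).
2. We show that the reliability term can be replaced by one fixed weight per node, simultaneously for all connected sets containing the seed. The cost of a set changes by a factor of at most $4\log(e/p_{\min})$, whatever the size and degrees of the network (Theorem 3). This factor is tight up to a constant (Section 6).
3. We give a randomized polynomial-time algorithm, ApproxSet, for arbitrary transmission probabilities. Its ratio is $O(\log^2 n)$ times that of any node-weighted Group Steiner Tree algorithm, and $O(\log n)$ times that ratio when $p_{\min}$ is a constant (Theorem 4). To our knowledge, this is the first approximation guarantee for the most likely infected set, even for individual tests.

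## 2 Related work

Steiner trees are a standard tool for cascade reconstruction [3]. Mishra et al. [2] include the cost of failed transmissions, and [1] extends their formulation to pools. Replacing a sum over trees by the best tree is also common in network inference [4]. Xiao, Aslay and Gionis [5] account for many trees by sampling Steiner trees to estimate the infection probabilities of nodes. They do not optimize the probability of a set.

All-terminal reliability is the probability that a random subgraph is connected. It is #P-hard to compute [6]. Guo and Jerrum [7] give a fully polynomial randomized approximation scheme (FPRAS), building on the cluster-popping method of Gorodezky and Pak [8]. This evaluates one given set, whereas we must search over all sets. Our Lemma 1 applies the known monotonicity of ratios of independence polynomials [9, 10] to the cluster-popping description of reliability. Our node weights come from Edmonds' greedy construction for submodular functions [11]. The edge scan in Lemma 3 is the one behind Tutte's activity expansion [12].

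The closest algorithmic work concerns minimum cuts that must keep given terminals connected [13]. Duan [14] recently obtained an $O(\log n)$-approximation for three terminals, using connected components of the clusters in Räcke's cut trees [15]. We use the same covering idea in Section 5.2. Duan's problem is the limit of ours with one positive node, one negative node, and transmission probabilities tending to 1. In that limit the reliability term vanishes, and Theorem 4 recovers the $O(\log n)$ ratio. The new step here is to control the reliability term.

## 3 Preliminaries

**Disease model.** Let $G=(V,E)$ be a simple undirected network with $n\ge2$ nodes, a known seed $r$, and rational transmission probabilities $0<p_e<1$. We use the live-edge description of the IC model. Each edge $e$ is independently *live* with probability $p_e$, and otherwise *dead*. The infected set consists of the nodes joined to $r$ by live paths.

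Logarithms are natural. As in [1], put $c_e=-\log p_e$ and $d_e=-\log(1-p_e)$, and note that $p_e\le d_e$. For a weight function $x$, we write $x(A)=\sum_{i\in A}x_i$. The set of edges of $G$ with exactly one endpoint in $S$ is $\partial S$.

**Pool testing.** A pool is a set of nodes, and it tests positive exactly when it contains an infected node. Pools may overlap. Let $\Gamma_1$ and $\Gamma_0$ be the positive and negative pools, and let $S_0$ be the union of the negative pools. Put $k=|\Gamma_1|$. We may assume $k\ge1$, by adding the pool $\{r\}$ if necessary.

**Criteria for a consistent set.** A set is *consistent* if it contains $r$, avoids $S_0$, and meets every positive pool. Let $H$ be the component of $r$ in $G-S_0$, and let $U$ be its node set. We assume the observations are possible, that is, $r\notin S_0$ and every positive pool meets $U$.

### 3.1 Problem formulation: MLE construction for the infected set

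For a nonempty set $S$, let $R(S)$ be the probability that the live edges inside $S$ connect it. If $r\in S$, the probability that the infected set equals $S$ is

$$P(S)=R(S)\prod_{e\in\partial S}(1-p_e).$$

For every nonempty $S$, define

$$\rho(S)=-\log R(S),\qquad f(S)=\rho(S)+d(\partial S).$$

Thus $f(S)=-\log P(S)$ when $r\in S$. This cost is finite exactly when $G[S]$ is connected.

**The PoolSetMLE problem.** Given $G$, $p$, $r$, $\Gamma_0$ and $\Gamma_1$, find a consistent set $S$ that minimizes $f(S)$.

We write $\mathrm{OPT}$ for the minimum. A minimizer is a mode of the posterior distribution of the infected set.

**Example.** Take a clique $K$ on $\ell\ge3$ nodes, including distinct nodes $x$ and $y$. Add nodes $r$ and $v$, the edges $rx$ and $yv$, and a separate $r$–$v$ path $Q$ with $\ell$ edges. Let every $p_e$ be $1/2$, and let the only test be a positive test of $v$.

Here the tree cost of [1] is $\log2$ times the number of edges touching the tree. The path $Q$ touches $\ell+2$ edges, while a route through $K$ touches at least $2\ell+1$. So $Q$ is the tree MLE.

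All nodes of $Q$ can be infected only if at most one of its edges is dead. Hence every set containing them has probability at most $(\ell+1)2^{-\ell}$, and has cost $\Omega(n)$. In contrast, $P(K\cup\{r,v\})\to1/16$, so $\mathrm{OPT}=O(1)$. Given the positive test, with probability $1-o(1)$ the infected set is $K\cup\{r,v\}$ together with $O(\log \ell)$ path nodes. The F1-score of the tree MLE therefore tends to 0, while that of $K\cup\{r,v\}$ tends to 1.

## 4 Hardness results

In the node-weighted Group Steiner Tree (GST) problem, we are given a graph with nonnegative node and edge weights, a root, and $k$ groups of nodes. The goal is a minimum-weight tree that contains the root and meets every group.

**Theorem 1.** *Even when every $p_e=1/2$, a $\gamma$-approximation for PoolSetMLE gives a $2\gamma$-approximation for node-weighted GST with polynomially bounded integer weights. Consequently, PoolSetMLE has no $o(\log k)$-approximation for individual tests unless $\mathrm P=\mathrm{NP}$. For general pools and any fixed $\epsilon>0$, it has no $O(\log^{2-\epsilon}k)$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$.*

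**Theorem 2.** *On directed networks, for every fixed $\epsilon>0$, PoolSetMLE is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$. This holds even when all tests are individual and exactly one is positive.*

Both proofs appear in the supplement. Theorem 2 shows that the results below depend on the symmetry of contacts.

## 5 Our Approach

We first replace $f$ by a cut function. We then cover any set by members of a polynomial-size family, at small cost in that cut function. Finally, a Steiner tree algorithm chooses and connects members of the family.

### 5.1 Replacing the likelihood by a cut function

**Theorem 3.** *There are node weights $a(v)\ge0$ such that the function $h(S)=a(S)+d(\partial S)$ satisfies*

$$h(S)\le f(S)\le4\log(e/p_{\min})\,h(S)$$

*for every connected set $S$ with $r\in S\subseteq U$.*

The algorithm needs a version that tolerates very small probabilities. We therefore fix a threshold $\theta\in(0,1)$ and call an edge *weak* if $p_e<\theta$. Put

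$$\tilde p_e=\max\{p_e,\theta\},\qquad L=\log(e/\theta),\qquad \eta=\theta\cdot(\text{number of weak edges}).$$

For $r\in X\subseteq U$, let $Z(X)$ be the probability, under $\tilde p$, that every node of $H$ is joined to $X$ by a live path in $H$. This is the all-terminal reliability of $H$ with $X$ contracted to one node. It is positive and nondecreasing in $X$, and $Z(U)=1$. We write $X+v$ for $X\cup\{v\}$.

The first lemma says that $\log Z$ is submodular. It follows from standard arguments [7–10], and we include a direct proof.

**Lemma 1.** *If $r\in X\subseteq Y\subseteq U$ and $v\in U\setminus Y$, then*

$$\frac{Z(X+v)}{Z(X)}\ge\frac{Z(Y+v)}{Z(Y)}.$$

*Proof.* Replace each edge $e$ of $H$ by two opposite arcs, independently live with probability $\tilde p_e$. Explore from $X$ by repeatedly querying an arc from an unreached node to a reached node, and adding its tail if the arc is live. At most one arc of each edge is ever queried, so this has the same law as the undirected exploration. Hence $Z(X)$ is the probability that every node has a live directed path to $X$.

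Call a nonempty set $C$ a *trap* if its live arcs strongly connect it and no live arc leaves it. Let $\tau(C)$ be the probability of this event, which depends only on arcs with tails in $C$. Distinct traps are disjoint, and every node reaches $X$ exactly when every trap meets $X$.

Consider the event that every node reaches $X+v$ but some node does not reach $X$. It occurs exactly when there is a trap $C\ni v$, disjoint from $X$, such that every node reaches $X\cup C$. Such a trap is unique. The event that every node reaches $X\cup C$ depends only on arcs with tails outside $X\cup C$. Therefore

$$1-\frac{Z(X)}{Z(X+v)}=\sum_{C\ni v,\ C\cap X=\emptyset}\tau(C)\,\frac{Z(X\cup C)}{Z(X+v)}.\tag{1}$$

We use induction on $|U\setminus X|$, the case $X=U$ being vacuous. Let $C\ni v$ be disjoint from $Y$. Add the nodes of $C\setminus\{v\}$ one at a time to both $X+v$ and $Y+v$. Applying the induction hypothesis at each step gives

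$$\frac{Z(X\cup C)}{Z(X+v)}\ge\frac{Z(Y\cup C)}{Z(Y+v)}.$$

Thus each term in (1) for $Y$ is at most the corresponding term for $X$. The remaining terms for $X$ are nonnegative, and the lemma follows. ∎

Order $U$ arbitrarily as $r=v_0,v_1,v_2,\dots$, and let $X_i=\{v_0,\dots,v_i\}$. Define

$$a(r)=0,\qquad a(v_i)=\log Z(X_i)-\log Z(X_{i-1}),\qquad h(S)=a(S)+d(\partial S).\tag{2}$$

**Lemma 2.** *The weights in (2) satisfy the following.*

*(a) If $r\in S\subseteq U$, then $a(S)\le\rho(S)$, and hence $h(S)\le f(S)$.*

*(b) If $C\subseteq U$ and $B=(U\setminus C)\cup\{r\}$, then $Z(B)\ge e^{-a(C)}$.*

*Proof.* (a) For $v_i\in S$ with $i\ge1$, Lemma 1 gives

$$a(v_i)\le\log Z(S\cap X_i)-\log Z(S\cap X_{i-1}).$$

Summing, we get $a(S)\le\log Z(S)-\log Z(\{r\})$.

If $S$ is internally connected and every node is joined to $S$, then all of $H$ is connected. These two events depend on disjoint sets of edges. Under $\tilde p\ge p$, the first has probability at least $R(S)$. So $Z(\{r\})\ge R(S)Z(S)$, which proves (a).

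(b) For $v_i\in C$ with $i\ge1$, Lemma 1 gives

$$a(v_i)\ge\log Z(B\cup X_i)-\log Z(B\cup X_{i-1}).$$

The right sides sum to $\log Z(U)-\log Z(B)=-\log Z(B)$. ∎

Part (b) allows the nodes of $C$ to connect to the outside of $C$. We need $C$ to be connected internally. The next lemma converts a bound on the number of components into a bound on the probability of having just one.

**Lemma 3.** *Consider a connected graph in which each edge is independently live with probability $p_e\ge\theta$. Let $\kappa$ be the number of components of the live subgraph. Then*

$$\Pr[\kappa=1]\ge\big(\mathbb E[2^{1-\kappa}]\big)^{2L}.$$

*Proof.* Scan the edges in a fixed order, maintaining a current graph that starts as the whole graph. If the scanned edge is a bridge of the current graph, keep it and put it in a set $F$, *without examining its state*. Otherwise examine it, and delete it if it is dead.

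The final graph is connected, and it consists of $F$ and the live edges outside $F$. Every edge of $F$ is still a bridge in it. Hence $\kappa-1$ is exactly the number of dead edges in $F$.

Conditioned on the record of the scan, the edges of $F$ are independent with their original probabilities. Consequently,

$$\Pr[\kappa=1]=\mathbb E\prod_{e\in F}p_e,\qquad \mathbb E[2^{1-\kappa}]=\mathbb E\prod_{e\in F}\frac{1+p_e}{2}.$$

For $\theta\le p\le1$, the inequality $p\log(1/p)\le1-p$ gives

$$\log(1/p)\le(1-p)\big(1+\log(1/p)\big)\le(1-p)L.$$

It follows that $(1+p)/2\le e^{-(1-p)/2}\le p^{1/(2L)}$. By Jensen's inequality,

$$\mathbb E[2^{1-\kappa}]\le\mathbb E\Big[\Big(\prod_{e\in F}p_e\Big)^{1/(2L)}\Big]\le\Pr[\kappa=1]^{1/(2L)}.\qquad∎$$

**Lemma 4.** *Let $C\subseteq U$ be nonempty and connected by non-weak edges. Then $f(C)\le4L\,(h(C)+\eta)$. If $r\notin C$, then also $h(C)\ge1-\eta$.*

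*Proof.* Sample the edges of $H$ under $\tilde p$. Let $W$ be the event that every node is joined to $B=(U\setminus C)\cup\{r\}$. By Lemma 2(b), $\Pr[W]\ge e^{-a(C)}$.

Let $\kappa$ be the number of components into which the live non-weak edges inside $C$ divide $C$. Let $J$ count the live edges of $H$ that either belong to $\partial C$ or are weak edges inside $C$. Then

$$\mathbb E[J]\le d(\partial C)+\eta,\qquad \mathbb E[2^J]\le e^{\mathbb E[J]},$$

where the second bound holds because $J$ is a sum of independent indicators.

Contract each of the $\kappa$ components. Then merge $B$, together with the component containing $r$ if there is one, into a single node. At least $\kappa$ nodes remain, and on $W$ they are connected by the $J$ counted edges. So $\kappa-1\le J$ on $W$. The Cauchy–Schwarz inequality now gives

$$e^{-2a(C)}\le\Pr[W]^2\le\mathbb E[\mathbf 1_W2^{-J}]\;\mathbb E[2^J]\le\mathbb E[2^{1-\kappa}]\;e^{d(\partial C)+\eta}.$$

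Apply Lemma 3 to the non-weak edges inside $C$, on which $\tilde p=p$. Since $R(C)\ge\Pr[\kappa=1]$, we obtain

$$\rho(C)\le2L\big(2a(C)+d(\partial C)+\eta\big).$$

Adding $d(\partial C)$ and using $L\ge1$ proves the first claim.

If $r\notin C$, then $W$ implies $J\ge1$. Thus $e^{-a(C)}\le\mathbb E[J]\le d(\partial C)+\eta$, and so $h(C)+\eta\ge a(C)+e^{-a(C)}\ge1$. ∎

*Proof of Theorem 3.* Take $\theta=p_{\min}$, so that no edge is weak and $\eta=0$. Apply Lemmas 2(a) and 4. ∎

### 5.2 The PoolSetMLE problem

From now on, set

$$\theta=\max\{p_{\min},n^{-4}\},\qquad\text{so that}\qquad L=\min\{\log(e/p_{\min}),\,1+4\log n\}.$$

Weak edges exist only if $\theta=n^{-4}$. Since $|E|\le n^2/2$, we have $\eta\le1/8$. Logarithms of input probabilities can be rounded up to rationals within a factor of 2. This affects only constants, and we ignore it.

**Estimating the weights.** The algorithm of Guo and Jerrum [7] estimates all-terminal reliability within a factor $1\pm\delta$. It runs in time polynomial in the graph size, $1/\delta$, and the reciprocal of the smallest probability that an edge is live. Here that probability is at least $n^{-4}$.

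Estimate every $\log Z(X_i)$ within $1/(4n)$, take the differences in (2), and add $1/(2n)$. After standard amplification, with probability at least $0.99$ we obtain weights with $a(v)\le\hat a(v)\le a(v)+1/n$ for all $v$. Then $\hat h(C)=\hat a(C)+d(\partial C)$ satisfies

$$h(C)\le\hat h(C)\le h(C)+1\qquad\text{for all }C\subseteq U.\tag{3}$$

We assume (3) in Lemmas 6–8.

**Constructing the pieces.** Give each edge $e$ of $H$ capacity $d_e$. Add a sink $t$, and join each $v\in U$ to $t$ with capacity $\hat a(v)+\sum_{u\in S_0:\,uv\in E}d_{uv}$. Call this graph $H^+$. Every edge of $G$ leaving $U$ ends in $S_0$, so the cut around any $C\subseteq U$ has capacity $\hat h(C)$ in $H^+$.

**Lemma 5** (Räcke [15]; see [16, Chapter 15]). *Given a graph with nonnegative capacities on $N$ nodes, one can compute in polynomial time a list of trees on the same nodes with the following property. Assign to each tree edge the capacity of the graph cut obtained by removing that edge from its tree. Then for every node set $S$, in some tree of the list, the edges crossing the cut around $S$ have total capacity at most $\alpha=O(\log N)$ times the capacity of that cut in the graph.*

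Apply Lemma 5 to $H^+$ and root every tree at $t$. A *cluster* is the set of nodes below an edge of one of these trees. A *piece* is a connected component of a cluster with respect to the non-weak edges of $H$. There are polynomially many pieces, and Lemma 4 applies to each.

**Lemma 6.** *Every $S\subseteq U$ is covered by pairwise disjoint pieces $C_1,\dots,C_q$, each meeting $S$, such that*

$$\sum_i\hat h(C_i)\le\alpha\,\hat h(S)+1,\qquad q\le1+2\sum_i\hat h(C_i).$$

*Proof.* Take the tree that Lemma 5 provides for $S$. For each $v\in S$, the path from $v$ to $t$ crosses the cut around $S$. Select the crossing edge on this path that is nearest to $t$.

No selected edge lies above another. The clusters below the selected edges are therefore disjoint, and they cover $S$. The value of $\hat h$ on each is the capacity of its tree edge, so these values sum to at most $\alpha\hat h(S)$.

Split these clusters into pieces. This cuts only weak edges, each of which has $d_e\le2n^{-4}$. The sum thus grows by at most $4|E|n^{-4}\le1$. Discard the pieces that miss $S$.

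At most one remaining piece contains $r$. By Lemma 4, each other piece has $\hat h(C_i)\ge7/8$, which gives the bound on $q$. ∎

**The Steiner instance.** Construct a graph $G'$ as follows.

- There is a node for each piece $C$, with weight $w(C)=4L(\hat h(C)+1)$.
- The nodes of $U$ and a new root $r'$ are present, with weight 0.
- Each $v\in U$ is joined at weight 0 to the pieces containing it. The root $r'$ is joined at weight 0 to the pieces containing $r$.
- Two pieces are joined if some edge $e$ of $H$ has one endpoint in each. The weight of this connection is the least such $c_e$.

The groups are the sets $g\cap U$ for $g\in\Gamma_1$. For a tree $T$ in $G'$, let $w(T)$ be its total weight and let $S(T)$ be the union of its pieces.

**Algorithm 1: ApproxSet**

**Input:** A PoolSetMLE instance.
**Output:** A consistent set.

1. Simulate $\Theta(n)$ cascades. If some consistent set occurs in at least 60% of them, return it.
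2. Compute the weights $\hat a$.
3. Construct $H^+$, its pieces, and the graph $G'$.
4. Compute an approximate group Steiner tree $T$ in $G'$, rooted at $r'$.
5. Return $S(T)$.

**Lemma 7.** *For every group Steiner tree $T$ in $G'$, the set $S(T)$ is consistent and $f(S(T))\le w(T)$.*

*Proof.* The tree contains $r'$ and at least one node of $U$, so it has an edge. Nodes in $U\cup\{r'\}$ are adjacent only to pieces. Hence $S(T)$ contains $r$ and every node of $U$ that lies in $T$. As $S(T)\subseteq U$, it is consistent.

Let $F$ be the set of edges of $H$ that define the connections between pieces in $T$. Two pieces with a common neighbor in $U\cup\{r'\}$ intersect. Therefore, if every piece of $T$ is internally connected by live edges and all of $F$ is live, then $S(T)$ is internally connected.

These are increasing events of independent edge states. By Harris's inequality [17], the probability of their intersection is at least the product of their probabilities. Thus

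$$\rho(S(T))\le\sum_{C\in T}\rho(C)+c(F).$$

Every edge of $\partial S(T)$ belongs to $\partial C$ for some piece $C$ of $T$. So $f(S(T))\le\sum_{C\in T}f(C)+c(F)$. Finally, $f(C)\le w(C)$ by Lemma 4 and (3). ∎

**Lemma 8.** *For every connected consistent set $S$, the graph $G'$ has a group Steiner tree of weight $O(L\log n)\,(f(S)+1)$.*

*Proof.* Choose a spanning tree $T_S$ of $G[S]$ that minimizes the total $c$-cost of its weak edges, and let $\mu$ be this minimum. Whenever the live edges connect $S$, the live weak edges have total $c$-cost at least $\mu$. Apply Markov's inequality to the exponential of half this total. Since $p_ee^{c_e/2}=\sqrt{p_e}\le n^{-2}$ for a weak edge, we get

$$R(S)\le e^{-\mu/2}\prod_{e\text{ weak}}\big(1+\sqrt{p_e}\big)\le e^{-\mu/2+1/2}.$$

Hence $\mu\le2\rho(S)+1$.

Take the pieces $C_1,\dots,C_q$ from Lemma 6. They are disjoint, they cover $S$, and each meets $S$. So some $q-1$ edges of $T_S$ join them into a tree. Each non-weak edge among these has $c_e\le L$, and the weak ones cost at most $\mu$ in total.

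Attach $r'$, and a node of $S$ from each positive pool, as leaves of weight 0. The result is a group Steiner tree of weight at most

$$4L\Big(q+\sum_i\hat h(C_i)\Big)+Lq+2\rho(S)+1.$$

By (3) and Lemma 2(a), $\hat h(S)\le f(S)+1$. Lemma 6 then bounds both $q$ and $\sum_i\hat h(C_i)$ by $O(\log n)(f(S)+1)$. ∎

**Theorem 4.** *Suppose Step 4 uses a $\beta$-approximation for node-weighted GST. With probability at least $0.98$, ApproxSet returns a consistent set $\hat S$ with*

$$f(\hat S)\le O(\beta L\log n)\cdot\mathrm{OPT},\qquad L=\min\{\log(e/p_{\min}),\,1+4\log n\}.$$

*Proof.* Choose the constant in Step 1 large enough. By Hoeffding's inequality and a union bound over the $2^n$ sets, with probability at least $0.99$ every empirical frequency is within $0.05$ of the true probability. Assume that this event and (3) both hold.

A set returned in Step 1 has probability greater than $1/2$, so it is optimal. If Step 1 returns nothing, every consistent set has probability at most $0.65$, and $\mathrm{OPT}>0.4$. In that case, apply Lemma 8 to an optimal set and Lemma 7 to the tree found in Step 4. This gives

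$$f(\hat S)\le\beta\cdot O(L\log n)(\mathrm{OPT}+1)=O(\beta L\log n)\cdot\mathrm{OPT}.\qquad∎$$

The reduction does not increase the number or the sizes of the groups. For singleton groups, Klein and Ravi [18] give $\beta=O(\log(k+1))$. General groups reduce to Directed Steiner Tree with $k$ terminals. That problem has ratio $O(k^\epsilon)$ in polynomial time for each fixed $\epsilon>0$ [19], and ratio $O(\log^2(k+1))$ in quasi-polynomial time [20].

**Corollary 1.** *PoolSetMLE has randomized algorithms with the following ratios.*

| Positive tests | Time | Arbitrary $p_e$ | $p_{\min}=\Omega(1)$ |
|---|---|---|---|
| Individual | polynomial | $O(\log(k+1)\log^2n)$ | $O(\log(k+1)\log n)$ |
| Any pools | polynomial | $O(k^\epsilon\log^2n)$ | $O(k^\epsilon\log n)$ |
| Any pools | quasi-polynomial | $O(\log^2(k+1)\log^2n)$ | $O(\log^2(k+1)\log n)$ |

**Time complexity.** ApproxSet performs $O(n)$ simulations, at most $n$ reliability estimates, one cut-tree computation, and one GST computation on a graph of polynomial size. Apart from the GST call, it runs in time polynomial in the input length.

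## 6 Limitations of the cut function approach

The factor in Theorem 3 cannot be improved by choosing other weights.

**Observation 1.** *Consider the complete graph on $n$ nodes, with $p_e=1/n$ and no negative tests. Let $g(S)=x(S)+y(\partial S)$ for any nonnegative node weights $x$ and edge weights $y$. If $g(S)\le f(S)\le\Lambda g(S)$ for all $S\ni r$, then $\Lambda=\Omega(\log n)$.*

*Proof.* Averaging $g$ over the permutations that fix $r$ preserves both inequalities. So we may assume that, for $|S|=j+1$,

$$g(S)=A+B(n-1-j)+j\big(A'+B'(n-1-j)\big),$$

with nonnegative coefficients. Since $f(\{r\})=O(1)$, we have $A+Bn=O(1)$.

Now take $j=\lfloor n/2\rfloor$. The events that the live edges touching $S$ form a given spanning tree of $S$ are disjoint. By Cayley's formula,

$$P(S)\ge(j+1)^{j-1}n^{-j}(1-1/n)^{n^2/2}=e^{-O(n)}.$$

Hence $A'+B'n=O(1)$. It follows that $g(\{r,v\})=O(1)$ for any $v\ne r$, whereas $f(\{r,v\})\ge\log n$. ∎

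This observation limits the use of a single cut function, and it does not rule out better algorithms. We do not know whether the factor $L\log n$ between Theorems 1 and 4 is necessary. As in [1], the guarantee concerns negative log-likelihood and does not imply a bound on the F1-score. We have also assumed perfect tests, and we have not evaluated the algorithm experimentally.

## 7 Conclusion

We introduced the problem of finding the most likely infected set from pooled tests. On undirected networks, the cost of a set is close to a cut function, even though it accounts for every transmission tree. As a result, PoolSetMLE has the same approximability as node-weighted Group Steiner Tree, up to a factor $O(\log^2n)$. On directed networks no polylogarithmic approximation exists unless $\mathrm P=\mathrm{NP}$. Removing the dependence on $n$ from the reduction, and extending it to noisy tests, remain open.

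# Technical Supplement

## A Additional details for Section 4

### A.1 Proof of Theorem 1

Take a GST instance with polynomially bounded integer weights. Subdivide its edges so that all weight lies on nodes. Let $w$ be the node weights and $m$ the number of edges. A solution of weight 0 is easy to find if one exists, so assume that the optimum is at least 1.

Attach $m\,w(v)$ new leaves to each node $v$, and give every new leaf a negative individual test. Use the root as the seed and the groups as the positive pools. Set every $p_e=1/2$.

The consistent sets of finite cost are exactly the node sets of group Steiner trees. For such a set $S$, the new boundary edges contribute $m\,w(S)\log2$ to $f(S)$. We also have $R(S)\ge2^{-|E(G[S])|}$, so $\rho(S)$ and the original boundary edges together contribute at most $m\log2$. Therefore

$$m\,w(S)\log2\le f(S)\le m\,(w(S)+1)\log2\le2m\,w(S)\log2.$$

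This proves the first claim.

Singleton groups already encode Set Cover. Join the root to one node of weight 1 for each set, and join that node to its elements, which are terminals of weight 0. Set Cover on $k$ elements is NP-hard to approximate within $(1-\epsilon)\log k$ [21].

For general groups, GST has no $O(\log^{2-\epsilon}k)$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$ [22]. Standard scaling makes the weights polynomially bounded integers at the loss of a constant factor. ∎

### A.2 Proof of Theorem 2

In a directed network, $P(S)$ is the probability that every node of $S$ is reachable from $r$ by live arcs inside $S$, and that every arc leaving $S$ is dead.

We reduce from Red-Blue Set Cover, in the manner of the known reductions to labeled path problems [24]. The input is a family of sets of red and blue elements. The goal is to cover all blue elements while covering as few red elements as possible. For every fixed $\epsilon>0$, this is NP-hard to approximate within $2^{\log^{1-\epsilon}N}$, where $N$ is the instance size [23]. We may assume that the optimum is at least 1.

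Create nodes $b_1,\dots,b_s$ for the blue elements, a seed $b_0=r$, and a node for each red element. For each $j$ and each set $A\ni b_j$, add a node $(j,A)$ with the following arcs:

- arcs $b_{j-1}\to(j,A)$ and $(j,A)\to b_j$, each of probability $1/2$;
- a *strong* arc from $(j,A)$ to each red element of $A$, of probability $1-2^{-M}$.

Let $m$ be the total number of these arcs, and set $M$ to be $m$ times the number of red elements. Give each red node $m$ further arcs of probability $1/2$, leading to new nodes that test negative individually. The only positive test is at $b_s$.

Suppose a cover uses $y$ red elements. Choose one node $(j,A)$ for each $j$, with $A$ in the cover. Let $S$ consist of these nodes, their red out-neighbors, and $b_0,\dots,b_s$. No strong arc leaves $S$. Requiring all arcs inside $S$ to be live and all arcs leaving it to be dead shows that

$$f(S)\le m(y+1)\log2\le2my\log2.$$

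Conversely, a consistent set $S$ of finite cost contains some node $(j,A)$ for every $j$. The corresponding sets form a cover, which uses some number $y$ of red elements. If $S$ contains all these red elements, their outgoing arcs contribute $my\log2$ to $f(S)$. Otherwise a strong arc leaves $S$ and contributes $M\log2\ge my\log2$.

A $\gamma$-approximation therefore yields a $2\gamma$-approximation for Red-Blue Set Cover. The network has size polynomial in $N$, and the theorem follows by adjusting $\epsilon$. ∎
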